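# On the Exponent of Deterministic Coresets for k-Median Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random sampling gives coresets for k-median clustering in $\mathbb{R}^d$ whose size is polynomial in $d$. The deterministic polynomial-time constructions that preceded it have size about $\varepsilon^{-d}$. We halve this exponent. Our deterministic polynomial-time algorithm computes coresets of size $O(k\varepsilon^{-(d+3)/2}\log n)$ for k-median and $O(k\varepsilon^{-(d+1)/2}\log n)$ for k-means. They are valid for the Euclidean norm and for every smooth norm.

We prove matching lower bounds for deterministic and Las Vegas algorithms, assuming that random CNF formulas have no short refutations. For smooth norms the optimal exponent is $d/2$, up to an additive constant. For metrics of doubling dimension $D$ it is exactly $D$. For the Euclidean norm alone, the lower bound is $(1/4-o(1))d$ under the quantitative form of the assumption, and $(1/2-o(1))d$ under a new and stronger one.

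## 1 Introduction

The k-median cost of a set $P$ of $n$ points, with respect to $k$ centers, is the total distance from the points to their nearest centers. In k-means the distances are squared. A *coreset* is a small weighted subset of $P$ that has the same cost as $P$, up to a factor $1\pm\varepsilon$, for every choice of centers.

The first coresets were geometric. Har-Peled and Mazumdar [19] obtained size $O(k\varepsilon^{-d}\log n)$ in $\mathbb{R}^d$. Har-Peled and Kushal [18] obtained $O(k^2\varepsilon^{-d})$ for k-median and $O(k^3\varepsilon^{-d-1})$ for k-means. Chen [4] replaced grids by random samples, which made the size polynomial in $d$ and extended coresets to general metrics. Later work removed the dependency on $n$ and $d$ [13, 29, 6], and the optimal Euclidean size is now known up to logarithmic factors [20]. In doubling dimension $D$, sampling achieves size $\tilde O(kD/\varepsilon^2)$ [6].

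These sampling algorithms can fail without noticing, and testing whether a set is a coreset is coNP-hard [28]. The surveys [25, 12] ask what can be done deterministically. For k-means, Feldman *et al.* [14] give size $k^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. Cohen-Addad *et al.* [7] give coresets with an offset, of size $\mathrm{poly}(k/\varepsilon)$, in time exponential in $k$. If the time must be polynomial and the size must have a fixed polynomial dependency on $k$, then to our knowledge the factor $\varepsilon^{-d}$ has not been improved.

Complexity theory has recently found evidence that some random constructions cannot be derandomized. Ilango *et al.* [21] showed this for range avoidance. Later papers [5, 26, 23] turn deterministic constructions into nondeterministic refutations of random instances. The closest to our lower bounds is that of Li *et al.* [23], who use random SAT to show that partial truth tables hard for DNFs are hard to construct. A different computational obstacle, for differentially private coresets, is studied in [15].

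**Our results.** We look for the smallest exponent $e$ such that coresets of size $(k\log n)^{O(1)}\varepsilon^{-e}$ can be computed in polynomial time with no probability of error.

| Space | Achieved exponent | Lower bound | Assumption for the lower bound |
|---|---|---|---|
| $\mathbb{R}^d$, smooth norms | $(d+1)/2$ for means, $(d+3)/2$ for median | $(d-2)/2$ | A |
| Doubling dimension $D$ | $D$, by nets | $D$ | A |
| $\mathbb{R}^d$, Euclidean norm | as in the first row | $(1/4-o(1))d$ | B$(\gamma)$ for all $\gamma<1/2$ |
| $\mathbb{R}^d$, Euclidean norm | as in the first row | $(1/2-o(1))d$ | B$(\gamma)$ for all $\gamma<1$ |

The upper bounds are unconditional. In the last two rows, the power of $k\log n$ is arbitrary but does not grow with $d$.

The assumptions are stated in Section 2. Those of the first three rows follow from the usual conjectures on refuting random formulas. The assumption of the last row is new, and we cannot derive it from the usual ones.

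The algorithm rests on a general statement. Any point set in the unit ball can be reduced deterministically to $O(\varepsilon^{-(d+1)/2})$ weighted points, changing the average of *every* convex 1-Lipschitz function by at most $\varepsilon$. We find a circulation in which each point sends its weight to other points whose barycenter is close to it. By Jensen's inequality, no such move decreases a convex function by much. Since the flow is a circulation, the changes sum to zero, so their absolute values have a small sum. We can therefore carry out only some of the moves, and we choose moves that empty a constant fraction of the points.

Several ideas are borrowed. The greedy choice of heavy balls resembles that of Mettu and Plaxton [24]. The exponent $d/2$ and the use of spherical caps come from the approximation of convex bodies [9, 3]. Treating clauses as data points follows Daniely and Shalev-Shwartz [8]. Using a deterministic algorithm as a proof system follows [21, 23].

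Section 2 gives the definitions and Section 3 the algorithm. Section 4 converts small coresets into refutations, and Section 5 applies this conversion to the three kinds of spaces. Section 6 lists open problems. Appendix A gives evidence for the new assumption.

## 2 Problem definition

Fix $z=1$ for k-median or $z=2$ for k-means. For a set $P$ with nonnegative weights $w_p$, let
$$\nu_C(P)=\sum_{p\in P}w_p\,\mathrm{dist}(p,C)^z.$$
Inputs have unit weights, and in $\mathbb{R}^d$ they have rational coordinates.

**Definition 2.1 (Coreset).** A weighted subset $\mathcal S\subseteq P$ is a *$(k,\varepsilon)$-coreset* if $|\nu_C(\mathcal S)-\nu_C(P)|\le\varepsilon\nu_C(P)$ for every nonempty set $C$ of at most $k$ points of the space.

**Definition 2.2 (Smooth norm).** Let $|\cdot|$ denote the Euclidean norm. A norm $\|\cdot\|$ on $\mathbb{R}^d$ is *$L$-smooth*, for $L\ge1$, if $\|v\|\ge|v|/L$ and the function $L^2|v|^2-\|v\|^2$ is convex.

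This convex function is even and vanishes at the origin, so $\|v\|\le L|v|$. The Euclidean norm is 1-smooth, and $\ell_p$ is smooth for $2\le p<\infty$. Constants in $O(\cdot)$ may depend on $d$, $L$ and $D$.

A metric has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half the radius. An algorithm is *errorless* if its output is always correct and its expected running time is polynomial in the input length and $1/\varepsilon$. This includes deterministic polynomial-time algorithms. The polynomial may depend on the dimension.

**Definition 2.3 (Skeleton and refuter).** A *skeleton* of width $t$ is a list of $N$ $t$-tuples of Boolean variables. A *sign vector* $y\in(\{0,1\}^t)^N$ specifies which occurrences are negated, and so defines a $t$-CNF formula $\varphi_y$.

A *refuter* for a family of skeletons is a nondeterministic polynomial-time algorithm that accepts only unsatisfiable formulas. For every skeleton in the family, it must accept $\varphi_y$ for a $1-o(1)$ fraction of the vectors $y$, as $N\to\infty$.

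**Hypothesis A.** *For every positive integer $c$ there is a $t$ such that the skeletons of width $t$ with $K$ variables and $K^c$ clauses have no refuter.*

The nondeterministic version of Feige's hypothesis [10] concerns refutations of random formulas in arbitrary proof systems. In its quantitative form, it says that for $\gamma<1/2$ and large $t$, random $t$-CNFs with $K^{\gamma t}$ clauses have no polynomial-size refutations. The known polynomial-size refutations need $K^{t/2-O(1)}$ clauses [11, 17], and the conjecture holds for sum-of-squares proofs [22]. It implies Hypothesis A even if it holds for only one $\gamma>0$.

**Definition 2.4.** Let $r>b\ge1$. Take a variable $x_{S,\alpha}$ for every $b$-subset $S\subseteq[r]$ and every $\alpha\in[q]^S$. A set $T\subseteq[q]^r$ defines a *$(b,r)$-skeleton* of width $t=\binom rb$. Its clause for $\tau\in T$ uses the variables $x_{S,\tau_S}$, where $\tau_S$ is the restriction of $\tau$ to $S$.

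**Hypothesis B$(\gamma)$.** *There is a $b$ such that, for all sufficiently large $r$, the $(b,r)$-skeletons with at least $q^{\gamma r}$ clauses have no refuter.*

For $\gamma<1/2$ this follows from the conjecture above, with $b=1$. Indeed, the tuples of a random formula at that density are distinct with high probability. Giving each clause position its own copy of the variables keeps a satisfiable formula satisfiable. For $\gamma\ge1/2$ the hypothesis is new.

## 3 Geometric k-median clustering without sampling

The algorithm partitions $P$ into pieces and then thins each piece. It uses only Euclidean distances, and of the target norm it needs only $L$. There are two parameters $\xi,\eta\in(0,1]$, which we set in Theorem 3.1.

### 3.1 The algorithm

#### 3.1.1 Step 1: partitioning P

Let $J=\lceil\log_2n\rceil+1$ and $T=\lceil8kJ/\eta\rceil$. If $n\le T$, return $P$.

For an integer $i$, procedure Partition$(i)$ sets $\theta=2^{iz}$ and makes $J$ passes, with radii $r=2^{i-J+1},\dots,2^i$. In each pass it repeats the following for as long as possible. It finds a remaining point $a$ such that the set $Y$ of remaining points within distance $r$ of $a$ satisfies $|Y|r^z\ge\theta$. It then removes $Y$ as a *piece* with center $a$ and radius $r$. No point survives the last pass.

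If $2^i$ is below the minimum distance in $P$, there are $n>T$ pieces. If $2^{i-J}$ exceeds the diameter, there is one piece. We scan the polynomially many values in between, and choose $i$ so that Partition$(i)$ has at most $T$ pieces while Partition$(i-1)$ has more.

We use the pieces of Partition$(i)$. Let $r(p)$ denote the radius of the piece containing $p$.

#### 3.1.2 Step 2: thinning by circulations

Translate and scale a piece $Y$ so that its ball is the unit ball. Let $A_d=2^{d+1}d$ and $m^*=\lceil B_d\,\xi^{-(d+1)/2}\rceil$, where $B_d\ge2A_d$ is a sufficiently large constant. Start with unit weights. While the number $m$ of surviving points exceeds $m^*$, perform the following round.

1. Let $\delta\le1$ be the smallest power of two with $A_d\delta^{-(d+1)/2}\le m/2$.

2. Solve the following linear program, in variables $x_{pq}\ge0$ for distinct surviving points $p,q$. Maximize $\sum_pu_p$ subject to
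$$u_p=\sum_qx_{pq}=\sum_qx_{qp}\le w_p,\qquad\Big\|\sum_qx_{pq}(q-p)\Big\|_\infty\le\delta u_p\qquad\text{for all }p.$$
Let $Z=\{p:u_p=w_p\}$.

3. Find a set $A\subseteq Z$ with $|A|\ge|Z|/8$ such that $\sum_{q\in A}x_{qp}\le w_p/2$ for all $p\in A$.

4. Solve the equations $\mu_p=1+\sum_{q\in A}\mu_qx_{qp}/w_p$ for $p\in A$, and set $\mu_p=0$ outside $A$. The new weights are
$$w'_p=w_p-\mu_pu_p+\sum_{q\in A}\mu_qx_{qp}.$$

5. Discard $A$. Round the other weights down to multiples of $1/\lceil4|Y|/\xi\rceil$, and give the total remainder to one surviving point.

Let $\mathcal S_Y$ be the final weighted set. The output is $\mathcal S=\bigcup_Y\mathcal S_Y$.

### 3.2 Proof of correctness

Fix a set $C$ of at most $k$ centers. Call $p$ *near* if it is within distance $r(p)/4$ of $C$, in the metric used by Step 1. The first lemma holds in any metric space.

**Lemma 3.1.** *With costs measured in the metric used by Step 1,*
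$$\sum_{p\text{ near}}r(p)^z\le8^z\eta\,\nu_C(P)\qquad\text{and}\qquad\sum_{p\in P}r(p)^z\le2\cdot8^z\,\nu_C(P).$$

*Proof.* Consider Partition$(i)$ for any $i$. Fix $c\in C$ and a pass of radius $r$. The points removed in this pass that lie within $r/4$ of $c$ are pairwise within $r/2$.

There are fewer than $\theta/(r/2)^z$ of them. In the first pass this is because $n<2^{Jz}$. In a later pass it is because the previous pass ended while all of them remained. Summing over centers and passes,
$$\sum_{p\text{ near}}r(p)^z\le2^zkJ\theta,\qquad\sum_{p\in P}r(p)^z\le4^z\nu_C(P)+2^zkJ\theta.\tag{1}$$

Each piece contributes at least the threshold to the second sum. Now let $i$ be the chosen value, and apply (1) to Partition$(i-1)$, whose threshold is $\theta/2^z$. This gives $T\theta/2^z\le4^z\nu_C(P)+kJ\theta$. Since $T/2^z\ge2kJ/\eta$, we get $kJ\theta\le4^z\eta\,\nu_C(P)$. Substituting in (1) proves the lemma. □

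**Lemma 3.2.** *Let $0<\delta\le1$, and let $Q$ be a set of more than $A_d\delta^{-(d+1)/2}$ points in the unit ball. There is a nonempty $Q'\subseteq Q$ in which every point $p$ is within distance $\delta$ of $\mathrm{conv}(Q'\setminus\{p\})$.*

*Proof.* Otherwise we can repeatedly remove a point at distance more than $\delta$ from the hull of the rest. List the points as $p_1,p_2,\dots$ in the reverse order of removal. There are unit vectors $v_i$ with $\langle v_i,p_i-p_j\rangle>\delta$ for all $j<i$. Define the caps
$$H_i=\{y:|y-p_i|\le1,\ \langle v_i,y-p_i\rangle\ge1-\delta\}.$$
If $y\in H_i$ and $j<i$, then $\langle v_i,y-p_j\rangle>1$, so $y\notin H_j$. The caps are thus disjoint subsets of the ball of radius 2.

Let $\omega_d$ be the volume of the unit ball. Each cap contains a cone of height $\delta$ and base radius $\sqrt\delta$, whose volume is $\omega_{d-1}\delta^{(d+1)/2}/d$. Since $\omega_d\le2\omega_{d-1}$, there are at most $A_d\delta^{-(d+1)/2}$ caps, a contradiction. □

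**Lemma 3.3.** *A round takes polynomial time, preserves the total weight, keeps the surviving weights positive, and discards at least $m/16$ points.*

*Proof.* Suppose that more than $m/2$ points lie outside $Z$. Apply Lemma 3.2 to them. We obtain a stochastic matrix $(\lambda_{pq})$ on $Q'$, with zero diagonal, such that $|\sum_q\lambda_{pq}(q-p)|\le\delta$ for all $p\in Q'$. Let $\pi$ be a stationary distribution of this matrix. Adding a small multiple of $(\pi_p\lambda_{pq})$ to $x$ preserves feasibility and increases the objective. This is impossible, so $|Z|\ge m/2$.

To find $A$, give each pair $\{p,q\}\subseteq Z$ the value $x_{qp}/w_p+x_{pq}/w_q$. These values sum to at most $|Z|$. Color the points one at a time with four colors, always choosing a color that adds the least value of monochromatic pairs. That value ends up at most $|Z|/4$.

By Markov's inequality, at least half of the points $p\in Z$ then receive at most $w_p/2$ flow from their own color. Let $A$ be the largest color class among these points.

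The map in item 4 is a contraction in $\ell_\infty$ that sends $[1,2]^A$ to itself. So the equations have a unique solution, and $1\le\mu_p\le2$ on $A$. For $p\in A$ we have $u_p=w_p$, and hence $w'_p=0$. The other weights do not decrease, and the total is unchanged.

The rounding keeps the bit lengths polynomial throughout. It also keeps every surviving weight at least 1. □

**Lemma 3.4.** *Let $Y$ be a piece of radius $r$. If $f$ is convex and $\Lambda$-Lipschitz on the ball of $Y$, then*
$$\Big|\sum_{p\in\mathcal S_Y}w_pf(p)-\sum_{p\in Y}f(p)\Big|\le\xi\Lambda r|Y|.$$

*Proof.* By scaling, assume $r=\Lambda=1$. In a given round, let
$$G_p=\sum_qx_{pq}\big(f(q)-f(p)\big).$$
If $u_p>0$, the barycenter $\sum_qx_{pq}q/u_p$ is within distance $\sqrt d\,\delta$ of $p$. Jensen's inequality therefore gives $G_p\ge-\sqrt d\,\delta u_p$.

Since $x$ is a circulation, $\sum_pG_p=0$. It follows that $\sum_p|G_p|\le2\sqrt d\,\delta|Y|$. Item 4 thus changes the weighted sum of $f$ by
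$$\Big|\sum_{p\in A}\mu_pG_p\Big|\le4\sqrt d\,\delta|Y|.$$

In every round $m>m^*$ and $\delta\le2(2A_d/m)^{2/(d+1)}$. By Lemma 3.3, $m$ decreases geometrically. So the values of $\delta$ sum to $O\big((m^*)^{-2/(d+1)}\big)$, which is at most $\xi/(8\sqrt d)$ when $B_d$ is large enough. The total error from item 4 is then at most $\xi|Y|/2$.

Each rounding moves weight at most $\xi/4$, over a distance of at most 2. There are at most $|Y|$ rounds, so rounding adds at most $\xi|Y|/2$. □

**Theorem 3.1.** *Given $n$ points in $\mathbb{R}^d$ and parameters $k,\varepsilon,L$, one can compute in deterministic polynomial time a weighted subset that is a $(k,\varepsilon)$-coreset for every $L$-smooth norm simultaneously. Its size is $O(k\varepsilon^{-(d+3)/2}\log n)$ for k-median and $O(k\varepsilon^{-(d+1)/2}\log n)$ for k-means.*

*Proof.* The size is at most $Tm^*=O(k\eta^{-1}\xi^{-(d+1)/2}\log n)$. Fix an $L$-smooth norm and a center set $C$, and let $h(p)=\min_{c\in C}\|p-c\|$. The function $h$ is $L$-Lipschitz. Euclidean costs are at most $L^z$ times the costs in this norm, so Lemma 3.1 holds for the latter up to a constant factor. Consider a piece $Y$ with center $a$ and radius $r$.

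*The case $z=2$.* Set $\eta=1$. For each $c$, the function $L^2|p-a|^2-\|p-c\|^2$ is convex, because it differs from $L^2|p-c|^2-\|p-c\|^2$ by an affine function. Taking the maximum over $c$ shows that $L^2|p-a|^2-h(p)^2$ is convex.

Thus $h^2$ is a difference of two convex functions. Both are $O(r+\min_Yh)$-Lipschitz on the ball of $Y$. By Lemma 3.4,
$$|\nu_C(\mathcal S_Y)-\nu_C(Y)|=O(\xi)\,|Y|\big(r^2+r\min_Yh\big)=O(\xi)\big(|Y|r^2+\nu_C(Y)\big).$$
By Lemma 3.1, these errors sum to $O(\xi)\nu_C(P)$.

*The case $z=1$.* Set $\eta=\xi$. We first smooth $h$ near the centers. For $\rho>0$, let
$$h_\rho(p)=\min_{c\in C,\ \tau\ge\rho}\frac{\|p-c\|^2+\tau^2}{2\tau}=h(p)+\frac{(\rho-h(p))_+^2}{2\rho}.$$
The first expression shows that $L^2|p-a|^2/(2\rho)-h_\rho(p)$ is a supremum of convex functions, and so is convex. The second shows that $h_\rho$ is $L$-Lipschitz.

Take $\rho=r/(8L)$. Each of $h_\rho$ and $h_{2\rho}$ is then a difference of two convex $O(1)$-Lipschitz functions on the ball of $Y$. By Lemma 3.4, $\mathcal S_Y$ preserves their sums up to $O(\xi)r|Y|$.

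Since $(2\rho-h)_+\ge2(\rho-h)_+$, we have $h_{2\rho}-h\ge2(h_\rho-h)$. Therefore
$$2h_\rho-h_{2\rho}\ \le\ h\ \le\ h_\rho.$$
The two bounds differ by $h_{2\rho}-h_\rho\le\rho$. They differ only where $h(p)<2\rho$, and a point of $Y$ with this property is near. Applying the bounds to both $Y$ and $\mathcal S_Y$ gives
$$|\nu_C(\mathcal S_Y)-\nu_C(Y)|\le O(\xi)r|Y|+r\cdot\#\{p\in Y:p\text{ near}\}.$$
By Lemma 3.1, these errors also sum to $O(\xi)\nu_C(P)$.

In both cases, take $\xi$ to be a sufficiently small constant multiple of $\varepsilon$. □

**Remark 3.1.** In doubling dimension $D$, run Step 1 with $\eta=1$, and move the points of each piece of radius $r$ to a greedy $\xi r$-net of the piece. The cost of $p$ changes by $O(\xi)(r(p)^z+\mathrm{dist}(p,C)^z)$. By Lemma 3.1, this gives a deterministic coreset of size $O(k\varepsilon^{-D}\log n)$. It is essentially the construction of [19].

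## 4 From coresets to refutations

Fix a width $t$, and let $R=2^{t+1}(t+1)$. Given a skeleton, "clause $(j,s)$" means its $j$-th tuple with sign pattern $s\in\{0,1\}^t$.

**Definition 4.1 (Realization).** A *realization* of a skeleton with *gap* $g$ is a metric space $X$, of diameter $\Delta$, consisting of distinct *clients* $p_{j,s}$ and a set $F$ of $k\le N$ *facilities*. Each facility is labeled by a literal, and every literal is used. For an assignment $x$, let $F_x$ be the set of facilities whose label is true. We require
$$\mathrm{dist}(p_{j,s},F_x)^2-\mathrm{dist}(p_{j,s},F)^2\quad\begin{cases}=0&\text{if }x\text{ satisfies clause }(j,s),\\ \ge g\Delta^2&\text{otherwise.}\end{cases}$$
We also require that $X$ and $g$ be computable in polynomial time, and that $1/g$ and the ratio of $\Delta$ to the minimum distance be polynomial in $N$.

A sign vector $y$ defines the clustering input $P_y=F\cup\{p_{j,y_j}:j\in[N]\}$. It has $n=N+k\le2N$ points. Set $\varepsilon=1/\lceil32R/g\rceil$.

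**Definition 4.2 (Summary).** Fix a decoding function $\mathrm{Est}$. It may depend on $X$ but not on $y$, and it need not be computable. A bit string $\sigma$ is a *summary* of $P_y$ if $|\mathrm{Est}(\sigma,C)-\nu_C(P_y)|\le\varepsilon n\Delta^z$ for all nonempty $C\subseteq F$.

### 4.1 The algorithm

Suppose that an errorless algorithm computes summaries of length $o(N)$. Let $\mathcal T$ be a polynomial bound on its expected running time. We say that sign vectors $y^1,\dots,y^R$ *cover* position $j$ if $\{y^1_j,\dots,y^R_j\}=\{0,1\}^t$.

On input $\varphi_y$, our refuter guesses $y^1,\dots,y^R$. It also guesses a run of length at most $\mathcal T$ on each of $P_y,P_{y^1},\dots,P_{y^R}$. It accepts if all these runs output the same summary and the guessed vectors cover more than $N/2$ positions.

### 4.2 Proof of correctness

**Lemma 4.1.** *The refuter accepts only unsatisfiable formulas.*

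*Proof.* Suppose that it accepts and that $x$ satisfies $\varphi_y$. Let $V_i$ be the number of clauses of $\varphi_{y^i}$ violated by $x$, and define
$$E(y')=\nu_{F_x}(P_{y'})-\nu_F(P_{y'}).$$
The facilities contribute the same amount to $E(y')$ for every $y'$. A client contributes zero if its clause is satisfied, and at least $g\Delta^z/2$ otherwise. Hence $E(y^i)-E(y)\ge V_i\,g\Delta^z/2$.

Two inputs with a common summary have costs within $4\varepsilon N\Delta^z$ of each other on every query. So $E(y^i)-E(y)\le8\varepsilon N\Delta^z$, and
$$V_i\le16\varepsilon N/g\le N/(2R).$$

At a covered position, however, some $y^i$ has the sign pattern that makes every literal false under $x$. This gives $\sum_iV_i>N/2$, a contradiction. □

**Lemma 4.2.** *A set $\mathcal Y$ of sign vectors with density greater than $\exp(-2^{-t-4}N)$ contains $R$ vectors, not necessarily distinct, that cover more than $N/2$ positions.*

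*Proof.* We choose the vectors one at a time. Let $U$ be the set of pairs $(j,s)$ such that no chosen vector has pattern $s$ at position $j$. Suppose that $|U|\ge N/2$.

For a uniformly random $y$, the number of $j$ with $(j,y_j)\in U$ is a sum of independent indicators with mean $2^{-t}|U|$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-2^{-t-4}N)$. Some $y\in\mathcal Y$ therefore removes at least a $2^{-t-1}$ fraction of $U$.

Initially $|U|=2^tN$, and $2^tNe^{-(t+1)}<N/2$. So $|U|<N/2$ after at most $R$ choices. □

**Theorem 4.1.** *Suppose that a family of skeletons of width $t$ has realizations with gap $g$. The family has a refuter if an errorless algorithm computes, for the inputs $P_y$, either summaries of length $o(N)$ or $(k,\varepsilon/2)$-coresets of size $o(N/\log N)$.*

*Proof.* Consider summaries first. For each $y$, fix a run of length at most $\mathcal T$, and classify the sign vectors by the output of that run. There are $2^{o(N)}$ classes. The classes of density at most $\exp(-2^{-t-4}N)$ thus have total density $o(1)$. By Lemma 4.2, every other $y$ is accepted. Lemma 4.1 gives soundness.

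Next we turn a coreset into a summary. Let $\lambda$ be the minimum distance in $X$. Using a single input point other than $p$ as the center set shows that $w_p\lambda^z\le2n\Delta^z$. All weights are therefore polynomial in $N$. Rounding them down to multiples of $\varepsilon/2$ changes any cost by at most $\varepsilon n\Delta^z/2$. The rounded coreset is a summary, and it takes $O(\log N)$ bits per point. □

## 5 Applications

We now build three realizations. The resulting lower bounds hold for both k-median and k-means, and use only centers taken from the input. By Theorem 4.1, they also bound the number of bits in any data structure that answers cost queries.

**Theorem 5.1.** *Assume Hypothesis A. Let $2^D\ge2$ be an integer, let $0<\beta<D$, and let $c$ be any constant. No errorless algorithm computes $(k,\varepsilon)$-coresets of size $O((k\log n)^c\varepsilon^{-\beta})$ in finite metrics of doubling dimension at most $D$.*

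*Proof.* Take a skeleton of any width $t$, with $K$ variables and $N=K^{c'}$ clauses. Here $c'\ge2$ is an integer larger than $c/(1-\beta/D)$. Use one facility per literal, so $k=2K$.

Let $M=2^D$, and let $m$ be minimal with $M^m\ge2^tN$. Identify the clients with distinct strings in $[M]^m$, and the facilities with distinct strings in a second copy of $[M]^m$. Two strings in the same copy are at distance $2^{-i}$, where $i\ge1$ is the first position at which they differ. A client and a facility are at distance 1 if the literal belongs to the clause, and at distance $1+2^{-m}$ otherwise.

Each copy is an ultrametric. In a triangle that meets both copies, the two long sides differ by at most $2^{-m}$, and the third side lies in $[2^{-m},1/2]$. So this is a metric.

A ball of radius at least 1 is covered by two balls of radius $1/2$. A smaller ball consists of the strings of one copy that share a prefix. Splitting by the next symbol covers it by $M$ balls of half the radius. The doubling dimension is thus at most $D$.

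This is a realization with gap $2^{-m-1}=\Omega(N^{-1/D})$. The assumed coresets have size $O(K^cN^{\beta/D}\log^cN)=o(N/\log N)$. Since $c'$ does not depend on $t$, Theorem 4.1 contradicts Hypothesis A. □

In the next theorem the norm is part of the input. Its square is given by an explicit piecewise rational formula.

**Theorem 5.2.** *Assume Hypothesis A. Let $d\ge3$, let $0<\beta<(d-2)/2$, and let $c$ be any constant. No errorless algorithm computes $(k,\varepsilon)$-coresets of size $O((k\log n)^c\varepsilon^{-\beta})$ for a given 2-smooth norm on $\mathbb{R}^d$.*

*Proof.* Take a skeleton of any width $t$ with $N=K^{c'}$ clauses, where the integer $c'$ exceeds both $d-2$ and $c/(1-2\beta/(d-2))$. Let $H$ be the least integer with $H^{d-2}\ge2^tN$. For large $K$ we have $2K\le H$.

*The points.* Place the clients at distinct points of $[H]^{d-2}\times\{(0,0)\}$. Place the facility of the $\ell$-th literal at the rational point
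$$(0,\dots,0,H\cos\theta_\ell,H\sin\theta_\ell),\qquad\theta_\ell=2\arctan(\ell/H).$$
These angles lie in $(0,\pi/2]$ and differ by at least $1/H$. Each client is at the same Euclidean distance from all facilities.

Call a vector $u=p-f$, for a client $p$ and a facility $f$, a *link*. It satisfies $H^2\le|u|^2\le dH^2$.

Two distinct links $u,u'$ span a parallelogram of area at least $H/2$. If their facilities differ, its projection to the last two coordinates has area at least $H^2\sin(1/H)\ge H/2$. If their facilities agree, then $u-u'$ has length at least 1 and lies in the first $d-2$ coordinates, while $u$ is at distance $H$ from that subspace.

Put $\alpha=1/(4dH)$. The sine of the angle between distinct links is then at least $2\alpha$.

*The norm.* For a link $u$ and $v\ne0$, define
$$s_u(v)=1-\frac{\langle v,u\rangle^2}{|v|^2|u|^2},\qquad B_u(v)=\alpha^2|v|^2\Big(1-\frac{s_u(v)}{\alpha^2}\Big)_+^3.$$
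Here $s_u(v)$ is the squared sine of the angle between $v$ and $u$. That sine is a metric on lines, so no two of the functions $B_u$ are positive at the same point.

Each $B_u$ is even, homogeneous of degree two, and twice continuously differentiable away from the origin. At unit vectors in its support, $|\nabla s_u|\le2\alpha$ and $\nabla^2s_u$ is bounded by an absolute constant. By the chain rule and homogeneity, there is an absolute rational constant $\kappa>0$ such that the operator norm of $\nabla^2B_u$ is at most $1/\kappa$.

Let $U$ be the set of links whose literal does not belong to their clause. Define
$$Q(v)=|v|^2+\kappa\sum_{u\in U}B_u(v),\qquad Q(0)=0.$$
Away from the origin, $I\preceq\nabla^2Q\preceq3I$. Hence $Q$ and $4|v|^2-Q$ are convex. As $Q$ is also even, homogeneous of degree two and at least $|v|^2$, the function $\|v\|=\sqrt{Q(v)}$ is a 2-smooth norm.

*The gap.* A link has $\|u\|^2=|u|^2$ if its literal belongs to its clause, and $\|u\|^2=(1+\kappa\alpha^2)|u|^2$ otherwise. The length $|u|\ge H$ depends only on the client, and $\Delta=O(H)$. So this is a realization with gap $\Omega(H^{-2})=\Omega(N^{-2/(d-2)})$.

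The assumed coresets have size $O(K^cN^{2\beta/(d-2)}\log^cN)=o(N/\log N)$. Theorem 4.1 again contradicts Hypothesis A. □

**Remark 5.1.** For the simultaneous guarantee of Theorem 3.1, no hypothesis is needed. Let $P$ be the whole grid above, and let the center be a single facility. Suppose that $\mathcal S$ omits at least half of $P$, and let $U$ consist of the links of the omitted points. Passing from $|\cdot|$ to $\sqrt Q$ leaves the cost of $\mathcal S$ unchanged, but multiplies the cost of $P$ by $1+\Omega(H^{-2})$. A coreset for all 2-smooth norms therefore needs $\Omega(\varepsilon^{-(d-2)/2})$ points.

**Theorem 5.3.** *Assume Hypothesis B$(\gamma)$. Let $0<\beta<\gamma/2$, and let $c$ be any constant. For every sufficiently large fixed $d$, no errorless algorithm computes $(k,\varepsilon)$-coresets of size $O((k\log n)^c\varepsilon^{-\beta d})$ in Euclidean $\mathbb{R}^d$.*

*Proof.* Let $b$ be given by the hypothesis, and put $a=\lfloor\sqrt d\rfloor$ and $r=a-1$. Take a $(b,r)$-skeleton $T\subseteq[q]^r$ with $N\ge q^{\gamma r}$ clauses and $q\ge2^t$. Identify the sign patterns with distinct elements of $[q]$.

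Let $H=\lceil(aq)^{1/(a-2)}\rceil$. The $H^a$ vectors of $[H]^a$ have at most $aH^2$ different squared lengths. As in Behrend's argument [1], we can find $q$ of them, $v_1,\dots,v_q$, with a common squared length $\rho\le aH^2$.

We use $r+1$ blocks of $a$ coordinates. The client for $\tau\in T$ and sign pattern $s$ is
$$p_{\tau,s}=(v_{\tau_1},\dots,v_{\tau_r},v_s).$$
For each $b$-subset $S$, each $\alpha\in[q]^S$ and each sign pattern $s'$, there is a facility $f_{S,\alpha,s'}$. It has $v_{\alpha_i}$ in block $i\in S$, has $v_{s'}$ in the last block, and is zero elsewhere. Its label is $x_{S,\alpha}$ with sign $s'_S$. Thus $k=t2^tq^b$, which is at most $N$ for large $d$ and $q$. We have
$$|p_{\tau,s}-f_{S,\alpha,s'}|^2=(r-b)\rho+\sum_{i\in S}|v_{\tau_i}-v_{\alpha_i}|^2+|v_s-v_{s'}|^2.$$

This equals $(r-b)\rho$ when $\alpha=\tau_S$ and $s'=s$, and is larger by at least 1 otherwise. The labels of the nearest facilities are therefore exactly the literals of the clause. Since $\Delta^2\le2(r+1)\rho$, we have a realization with gap $\Omega(q^{-2/(a-2)})$.

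The assumed coresets have size at most $q^{bc+2\beta d/(a-2)+o(1)}$. As $d$ grows, $d/(a-2)=(1+o(1))r$. Because $2\beta<\gamma$, we have $bc+2\beta d/(a-2)<\gamma r$ for all large $d$. Theorem 4.1 then contradicts Hypothesis B$(\gamma)$. □

## 6 Conclusions

Under Hypothesis A, the sampling in Chen's construction [4] cannot be removed without restoring an exponential dependency on the dimension. In doubling metrics, nets already have the optimal errorless exponent. In smooth normed spaces, convexity halves the exponent, and no further constant factor can be saved.

For the Euclidean norm, the usual conjectures leave a factor of two between our exponents. We closed this gap only by assuming more. The main open problem is to derive B$(\gamma)$, for $\gamma$ near 1, from the hardness of uniformly random formulas.

Our lower bounds also let $\varepsilon$ tend to zero. We do not know whether general metrics have deterministic polynomial-time coresets of size $(k\log n)^{f(\varepsilon)}$ for each fixed $\varepsilon$.

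## A Expansion of dense skeletons

The main evidence that random formulas are hard to refute comes from their expansion. We show that $(b,r)$-skeletons can expand at every density $\gamma<1$. This appendix is not used in the proofs above. For a set $Y$ of tuples, write $Y_S$ for its projection to the coordinates $S$.

**Claim A.1.** *Fix $0<\eta<1$ and $r>b\ge1$. For all large $q$ there is a $(b,r)$-skeleton with at least $q^{(1-\eta)r}/2$ clauses in which any $m\le q^{\eta/8}$ clauses involve at least $(1-(1-\eta/2)^b)\,tm$ variables.*

*Proof.* Keep each tuple of $[q]^r$ independently with probability $q^{-\eta r}$. Call a set $Y$ of $m$ tuples, with $2\le m\le q^{\eta/8}$, *crowded* if
$$\sum_{i=1}^r|Y_{\{i\}}|<r+\eta r(m-1)/2.$$
A crowded set is specified by its pattern of equalities in each coordinate, followed by its symbols. So there are at most $m^{mr}q^{r+\eta r(m-1)/2}$ crowded sets of size $m$.

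Since $m^{mr}\le q^{\eta r(m-1)/4}$, the expected number of crowded sets that are kept is at most
$$q^{(1-\eta)r}\sum_{m\ge2}q^{-\eta r(m-1)/4}=o\big(q^{(1-\eta)r}\big).$$
Delete one tuple from each. For some outcome, this leaves a set $T$ of the required size with no crowded subset.

Take $X\subseteq T$ with $m\le q^{\eta/8}$ tuples. Reveal $b$ independent uniform coordinates, one at a time, and group the tuples by the revealed values. No group is crowded. A new coordinate therefore splits a group $Y$ into at least $1+(\eta/2)(|Y|-1)$ groups in expectation.

Hence the expected difference between $m$ and the number of groups shrinks by a factor of $1-\eta/2$ at each step. Extending the revealed coordinates to a uniform $b$-subset $S$ only refines the groups. Thus $\mathbf E_S|X_S|\ge(1-(1-\eta/2)^b)m$. The number of variables involved is $t\,\mathbf E_S|X_S|$. □

Choose $\eta<1-\gamma$, and choose $b$ with $(1-\eta/2)^b\le1/4$. The argument of Grigoriev and Schoenebeck [16, 27] then shows that sum-of-squares refutations on this skeleton need degree $\Omega(q^{\eta/8})$. This is evidence for B$(\gamma)$ and not a proof of it. When the width is polylogarithmic, expansion alone is known not to imply the hardness of noisy XOR [2].
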